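\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Minimal convex majorants of quadratic forms and\\ a characterization of reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the minimal convex majorants of a nonconvex function are exactly the upper envelopes of its tangent planes along maximal monotone sets. For a continuous quadratic form $q(z)=\frac12\langle Az,z\rangle$ on a real Banach space, we prove that this is so whenever the symmetric operator $A$ is weakly compact and $q(z)\ge-\frac c2\|Az\|^2$ for some $c>0$ and all $z$. The inequality is necessary in every Banach space. Weak compactness is necessary when the dual ball is weak$^*$ angelic, so the criterion is exact on all separable and all reflexive spaces. On these spaces, if the criterion fails, some minimal convex majorant touches $q$ nowhere. For the duality product on $X\times X^*$ no assumption on the Banach space $X$ is needed: all its minimal convex majorants are Fitzpatrick functions if and only if $X$ is reflexive. This solves a problem of Mart\'inez-Legaz and Svaiter. Finally, among continuous G\^ateaux differentiable functions that are absolutely homogeneous of degree $p>1$ and take a positive value, only convex functions and quadratic forms can admit such a description.
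\end{abstract}

\noindent\textbf{AMS classification:} 49J52, 47H05, 46B10, 52A41

\section{Introduction}

On a Banach space $X$, the minimal convex majorants of the concave function $-\frac12\|\cdot\|^2$ are the affine functions $x^*+\frac12\|x^*\|^2$, $x^*\in X^*$. By James's theorem \cite{James}, all of them touch the function if and only if $X$ is reflexive. This paper studies the corresponding question for functions that are neither convex nor concave.

Extending the exhaustive families of Demyanov and Rubinov \cite{DR}, Gorokhovik \cite{Gor18} associated with a function $f$ the family $\Sigma^+(f)$ of all its minimal convex majorants and proved that $f$ is their pointwise minimum. He proposed such families as a nonconvex substitute for the Legendre--Fenchel transform and as a possible basis of a duality theory; see also \cite{Gor22}. The members of $\Sigma^+(f)$ come from Zorn's lemma, so the first task of such a theory is to identify them.

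For a differentiable $f$ there is a natural candidate. Let $\ell_w$ be the tangent plane of $f$ at $w$. Call a set $M$ \emph{monotone} if $\ell_a(b)\le f(b)$ for all $a,b\in M$, and put $\Phi_M:=\sup_{w\in M}\ell_w$. The points at which a convex majorant touches $f$ form a monotone set $M$, and the majorant lies above $\Phi_M$. We say that $f$ has \emph{the Fitzpatrick property} if
\begin{equation}\label{FP}
\Sigma^+(f)=\{\Phi_M\mid M\text{ is a maximal monotone set}\}.
\end{equation}

The name comes from the duality product $\pi(x,x^*)=\langle x^*,x\rangle$ on $X\times X^*$. Its monotone sets are the graphs of monotone operators, and in 1988 Fitzpatrick \cite{Fitz} proved the inclusion $\supset$ in \eqref{FP} for $\pi$. In 2008 Mart\'inez-Legaz and Svaiter \cite{MLS} proved equality for reflexive $X$ and posed the nonreflexive case as an open problem. In 2012 Garc\'ia Ramos, Mart\'inez-Legaz and Simons \cite[Theorem 32]{GMS} obtained \eqref{FP} for the forms $q(z)=\frac12\langle Az,z\rangle$ in which $A$ is a symmetric isometry of a Banach space $Z$ onto $Z^*$. This assumption again forces reflexivity. In finite dimensions, maximal convex subsets of quadratic cones are described in a related way in \cite{MPS}. The recent counterexamples to Rockafellar's sum conjecture \cite{Yang,Bot} show that the reflexive theory of monotone operators breaks down in spaces such as $c_0$ and $\ell_1$. We do not use them.

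Our main result is a criterion for \eqref{FP} that assumes neither reflexivity nor nondegeneracy. It has two parts: $A$ is weakly compact, and for some $c>0$
\begin{equation}\label{L}
q(z)\ge-\frac c2\|Az\|^2\quad\text{for all }z\in Z.
\end{equation}
The criterion is sufficient in every Banach space. We prove that it is necessary when the dual ball of $Z$ is weak$^*$ angelic, and for the duality product of an arbitrary Banach space. Statements about maximal concave minorants follow by a change of sign.

The material is arranged as follows.

Section~\ref{s2} collects the known facts about contact sets and tangent planes that we need.

In Section~\ref{s3} we prove sufficiency (Theorem~\ref{suff}). We also bound the distance from any point to the contact set of a minimal convex majorant, with the best possible constant.

In Section~\ref{s4} we construct minimal convex majorants without contact points. They exist whenever \eqref{L} fails for every $c$. Under the assumption on the dual ball, they also exist whenever $A$ is not weakly compact. This gives the central Theorem~\ref{main}. In a Hilbert space, the criterion says that the spectrum of $A$ misses an interval $(-\varepsilon,0)$.

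In Section~\ref{s5} we show that the problem of \cite{MLS} has a negative answer in \emph{every} nonreflexive Banach space (Theorem~\ref{refl}).

Section~\ref{s6} explains the role of quadratic forms. A continuous G\^ateaux differentiable function that is absolutely homogeneous of degree $p>1$, takes a positive value and satisfies \eqref{FP} is convex or quadratic (Theorem~\ref{rigid}).

\section{Contact sets and tangent planes of convex majorants}\label{s2}

Throughout, $Z$ is a real Banach space with closed unit ball $B_Z$. Convex functions take values in $\R\cup\{+\infty\}$ and are not identically $+\infty$. No semicontinuity is assumed. A convex majorant of $f:Z\to\R$ is \emph{minimal} if no other convex majorant of $f$ lies below it.

\begin{theorem}[{\cite[Theorem 3.2]{Gor18}}]\label{gor}
Every convex majorant of $f:Z\to\R$ lies above a member of $\Sigma^+(f)$. A convex function $g$ belongs to $\Sigma^+(f)$ if and only if $\epi g$ is a maximal convex subset of $\epi f$.
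\end{theorem}

Let $f$ be G\^ateaux differentiable and put $\ell_w(z):=f(w)+\langle f'(w),z-w\rangle$. \emph{The contact set} of a convex majorant $g$ is
$$M(g):=\{w\in Z\mid g(w)=f(w)\}.$$
For $w\in M(g)$ and $0<t\le1$ we have $f(w+t(z-w))-f(w)\le t(g(z)-f(w))$. Dividing by $t$ and letting $t\to0$ gives
\begin{equation}\label{tan}
\ell_w\le g\quad\text{for all }w\in M(g).
\end{equation}
In particular, $M(g)$ is monotone.

In Sections~\ref{s2}--\ref{s5} the function is a continuous quadratic form. Thus $A:Z\to Z^*$ is a bounded symmetric linear operator, and
$$[z,w]:=\langle Az,w\rangle,\qquad q(z):=\tfrac12[z,z].$$
Then
\begin{equation}\label{ell}
\ell_w(z)=[z,w]-q(w)=q(z)-q(z-w).
\end{equation}
Hence $M$ is monotone if and only if $q(a-b)\ge0$ for all $a,b\in M$. Such sets are called $q$-positive in \cite{Simons,GMS}.

The next lemma goes back to \cite{Fitz,MLS}. In this generality, part $(ii)$ is \cite[Theorem~27]{GMS}. We include the short proof.

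\begin{lemma}\label{basic}
$(i)$ If $M$ is maximal monotone, then $\Phi_M\in\Sigma^+(q)$ and $M(\Phi_M)=M$.

$(ii)$ If $g\in\Sigma^+(q)$, $w\in Z$, $t\in\R$ and $[\cdot,w]-t\le g$, then $q(w)\le g(w)\le t$. In particular, $\ell_w\le g$ implies $w\in M(g)$.

$(iii)$ If $g\in\Sigma^+(q)$ and $\inf_{w\in M(g)}q(z-w)\le0$ for all $z\in Z$, then $M(g)$ is maximal monotone and $g=\Phi_{M(g)}$.
\end{lemma}

\begin{proof}
$(i)$ By \eqref{ell}, $\Phi_M(z)=q(z)-\inf_{w\in M}q(z-w)$. So $\Phi_M=q$ on $M$ and, by maximality, $\Phi_M>q$ outside $M$. If $g\le\Phi_M$ is a convex majorant of $q$, then $M\subset M(g)$, and \eqref{tan} gives $g\ge\Phi_M$.

$(ii)$ Put $s:=\max\{t,q(w)\}$. If $(y,r)\in\epi g$, $\alpha,\beta\ge0$ and $\alpha+\beta=1$, then
$$q(\alpha y+\beta w)=\alpha^2q(y)+\alpha\beta[y,w]+\beta^2q(w)\le\alpha^2r+\alpha\beta(r+s)+\beta^2s=\alpha r+\beta s.$$
Thus the convex hull of $\epi g\cup\{(w,s)\}$ lies in $\epi q$, and Theorem~\ref{gor} yields $g(w)\le s$. If $t<q(w)$, then $g(w)\ge2q(w)-t>q(w)=s$, which is impossible. Hence $s=t$.

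$(iii)$ By the assumption and \eqref{tan}, $q\le\Phi_{M(g)}\le g$. So $g=\Phi_{M(g)}$. If $M(g)\cup\{z\}$ is monotone, then $g(z)=\Phi_{M(g)}(z)\le q(z)$, that is, $z\in M(g)$.
\end{proof}

\section{The representation of minimal convex majorants as upper envelopes of tangent planes}\label{s3}

We begin with a stronger compactness assumption. The use of Fenchel duality follows Simons and Z\u alinescu \cite{SZ}; compare also \cite[Theorem~30]{GMS}. Since $A$ may be degenerate, we replace the function $\frac12\|\cdot\|^2$ of that argument by a minimal convex majorant of $-q$.

\begin{proposition}\label{minty}
Suppose that \eqref{L} holds and $A(B_Z)$ is weak$^*$ compact. Then for every $g\in\Sigma^+(q)$ and every $z\in Z$ there is $w\in M(g)$ such that
$$\|w-z\|^2+2c\,q(w-z)\le0.$$
\end{proposition}

\begin{proof}
The function $y\mapsto g(z+y)-[z,y]-q(z)$ belongs to $\Sigma^+(q)$ and has contact set $M(g)-z$. We may therefore assume $z=0$.

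By \eqref{L} and Theorem~\ref{gor} there is $k\in\Sigma^+(-q)$ with $k\le\frac c2\|A\cdot\|^2$. This convex function is finite and bounded above on bounded sets, so it is continuous. Since $-k\le q\le g$, the sandwich theorem \cite{BV} provides $z^*\in Z^*$ and $t\in\R$ with
\begin{equation}\label{sand}
-k\le z^*-t\le g.
\end{equation}
As $k(0)=0$, we have $t\le0$. The first inequality in \eqref{sand}, applied to $\pm sy$, gives
$$s|\langle z^*,y\rangle|\le\frac c2s^2\|Ay\|^2+|t|\quad\text{for all }y\in Z,\ s>0.$$
Dividing by $s$ and taking the infimum over $s$, we obtain
$$|\langle z^*,y\rangle|\le\sqrt{2c|t|}\,\|Ay\|=\sqrt{2c|t|}\,\sup_{v\in B_Z}\langle Av,y\rangle.$$
The set $A(B_Z)$ is convex and weak$^*$ compact. Hence $z^*=Aw$ for some $w$ with $\|w\|^2\le-2ct$.

Now apply Lemma~\ref{basic}$(ii)$ twice. For $q$ and $g$ it gives $q(w)\le g(w)\le t$. For $-q$ and $k$, whose minorant is $-[\cdot,w]+t$, it gives $-q(w)\le-t$. Thus $q(w)=g(w)=t$, and $w$ is the required point.
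\end{proof}

If $A$ is only weakly compact, $A(B_Z)$ need not be closed, and this argument produces contact points in $Z^{**}$. We return to $Z$ by successive approximation. Similar iterations are used for monotone operators in \cite{MAS1,VZ}.

\begin{theorem}\label{suff}
Let $Z$ be any real Banach space. Suppose that $A$ is weakly compact and \eqref{L} holds. Then for all $g\in\Sigma^+(q)$ and $z\in Z$,
\begin{equation}\label{qd}
\inf_{w\in M(g)}\big(\|w-z\|^2+2c\,q(w-z)\big)\le0
\end{equation}
and
\begin{equation}\label{eb}
\dist(z,M(g))^2\le2c\,(g(z)-q(z)).
\end{equation}
The form $q$ has the Fitzpatrick property, and $g\mapsto M(g)$ and $M\mapsto\Phi_M$ are mutually inverse bijections between $\Sigma^+(q)$ and the family of maximal monotone sets.
\end{theorem}

\begin{proof}
\emph{Extension to the bidual.} Since $A$ is weakly compact, $\hat A:=A^{**}$ maps $Z^{**}$ into $Z^*$ and is weak$^*$-to-weak continuous. The bilinear form $[\zeta,\zeta']:=\langle\zeta',\hat A\zeta\rangle$ on $Z^{**}$ extends the given one and is separately weak$^*$ continuous. By Goldstine's theorem it is symmetric. Denote its quadratic form by $\hat q$.

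The set $\hat A(B_{Z^{**}})$ is weakly compact in $Z^*$, hence weak$^*$ compact in $Z^{***}$. By the theorems of Goldstine and Mazur it is the norm closure of $A(B_Z)$. Consequently, for every $\zeta\in Z^{**}$ and $\eta>0$ there is $y\in Z$ with
\begin{equation}\label{appr}
\|y\|\le\|\zeta\|,\qquad\|\hat A(y-\zeta)\|\le\eta.
\end{equation}
For such $y$ we have $|q(y)-\hat q(\zeta)|=\frac12|[y-\zeta,y+\zeta]|\le\eta\|\zeta\|$. So \eqref{L} holds for $\hat q$ with the same $c$, and Proposition~\ref{minty} applies to $\hat q$.

Let $g\in\Sigma^+(q)$. Extend it by $+\infty$ to $Z^{**}$, choose $\hat g\in\Sigma^+(\hat q)$ below this extension, and let $\hat M$ be the contact set of $\hat g$.

\emph{The iteration.} Put $z_0:=z$. Whenever $z_n\in Z$ has been defined, Proposition~\ref{minty} gives $\zeta_n\in\hat M$ with
\begin{equation}\label{it}
r_n^2+2c\,\hat q(\zeta_n-z_n)\le0,\qquad\text{where }r_n:=\|\zeta_n-z_n\|.
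\end{equation}
After choosing $\zeta_0$, fix $\delta>0$. Given $z_n$, $\zeta_n$ and a number $\eta_n\in(0,\delta]$, apply \eqref{appr} to $\zeta_n-z_n$ to find $z_{n+1}\in Z$ with
$$\|z_{n+1}-z_n\|\le r_n,\qquad\|\hat A(z_{n+1}-\zeta_n)\|\le\eta_n.$$
Note that $\|z_{n+1}-\zeta_n\|\le2r_n$. Since $\hat M$ is monotone,
\begin{align*}
0\le\hat q(\zeta_{n+1}-\zeta_n)&=\hat q(\zeta_{n+1}-z_{n+1})+[\zeta_{n+1}-z_{n+1},z_{n+1}-\zeta_n]+\hat q(z_{n+1}-\zeta_n)\\
&\le-\frac{r_{n+1}^2}{2c}+\eta_nr_{n+1}+\eta_nr_n.
\end{align*}
We take $\eta_n$ so small, in terms of $r_n$, $c$, $\delta$ and $n$, that this inequality forces $r_{n+1}\le2^{-n-1}\delta$.

Then $(z_n)$ and $(\zeta_n)$ converge in norm to the same point $w\in Z$, and $\|w-z_1\|\le\delta$. By \eqref{tan}, $\ell_{\zeta_n}\le\hat g\le g$ on $Z$. In the limit $\ell_w\le g$, so $w\in M(g)$ by Lemma~\ref{basic}$(ii)$.

\emph{The estimates.} We have $\|w-z\|\le r_0+\delta$ and $\|\hat A(w-\zeta_0)\|\le(1+\|A\|)\delta$. Therefore
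$$2q(w-z)-2\hat q(\zeta_0-z)=[w-\zeta_0,\,w+\zeta_0-2z]\le(1+\|A\|)\,\delta\,(2r_0+\delta).$$
Combining this with \eqref{it} for $n=0$ and letting $\delta\to0$, we obtain \eqref{qd}.

By \eqref{tan} and \eqref{ell}, $-q(w-z)\le g(z)-q(z)$ for all $w\in M(g)$. Thus \eqref{qd} implies \eqref{eb}. The remaining assertions follow from \eqref{qd} and Lemma~\ref{basic}$(i)$, $(iii)$.
\end{proof}

\begin{remark}
The constant in \eqref{eb} is the best possible for every form: if \eqref{eb} holds for all $g$ and $z$, then \eqref{L} holds with the same $c$. Indeed, let $q(y)<0$. The function equal to $\ell_y$ on $\R y$ and to $+\infty$ elsewhere is a convex majorant of $q$. Take $g\in\Sigma^+(q)$ below it. Then $g(0)\le|q(y)|$. For $w\in M(g)$ we have $\ell_w\le\ell_y$ on $\R y$, so $[y,w]=2q(y)$. Hence
$$2|q(y)|\le\|Ay\|\dist(0,M(g))\le\|Ay\|\sqrt{2c|q(y)|},$$
which is \eqref{L} at $y$.
\end{remark}

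\begin{example}
Let $Z=\ell_1$, let $(h_n)$ be dense in the unit sphere of $\ell_2$, and put $Qz:=\sum_nz_nh_n$. Consider the form $q(z)=\frac12\|z\|_2^2-\frac12\|Qz\|_2^2$. Here $(Az)_n=z_n-\langle Qz,h_n\rangle$. Since $z_n\to0$, we get $\|Az\|_\infty\ge\|Qz\|_2$. So \eqref{L} holds with $c=1$, and $A$ is injective. The operator $A$ factors through a Hilbert space and is therefore weakly compact. Thus $q$ has the Fitzpatrick property, although $Z$ is not reflexive and the range of $A$ is not closed.
\end{example}

\section{Minimal convex majorants without contact points}\label{s4}

Call a nonempty convex set $K\subset Z$ \emph{an obstruction} for $q$ if
$$q\le-1\ \text{ on }K,\qquad\text{and}\qquad\sup_{y\in K}[y,w]\ge0\ \text{ for every }w\in Z.$$

\begin{lemma}\label{obs}
If $q$ has an obstruction, then some $g\in\Sigma^+(q)$ has no minorant of the form $[\cdot,w]-t$ with $w\in Z$ and $t\in\R$. In particular, $M(g)=\varnothing$.
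\end{lemma}

\begin{proof}
Let $K$ be an obstruction and put
$$g_K(z):=\inf\{\tfrac14-\lambda\mid\lambda\ge0,\ z\in\lambda K\}.$$
For $y\in K$ we have $q(\lambda y)\le-\lambda^2\le\frac14-\lambda$. The set $\{(\lambda y,\lambda)\mid\lambda\ge0,\ y\in K\}$ is convex. So $g_K$ is a convex majorant of $q$. Take $g\in\Sigma^+(q)$ with $g\le g_K$. If $[\cdot,w]-t\le g$, then $\lambda[y,w]-t\le\frac14-\lambda$ for all $y\in K$ and $\lambda\ge0$. Hence $[\cdot,w]\le-1$ on $K$, a contradiction. The last assertion follows from \eqref{tan}.
\end{proof}

We shall use twice the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{cs}
\sum_{n\ge1}2^n\lambda_n^2\ge1\quad\text{whenever }\lambda_n\ge0\text{ and }\sum_{n\ge1}\lambda_n=1.
\end{equation}

\begin{proposition}\label{noL}
If \eqref{L} fails for every $c>0$, then $q$ has an obstruction.
\end{proposition}

\begin{proof}
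By homogeneity, $\|Az\|$ takes arbitrarily small values on every negative level set of $q$. So we can choose $z_1,z_2,\dots$ inductively with
$$q(z_n)=-2^{n+1},\qquad\|Az_n\|\le1/n,\qquad|[z_n,z_m]|\le1\ \text{ for }m<n.$$
By \eqref{cs}, each convex combination satisfies $q(\sum\lambda_nz_n)\le-2\sum2^n\lambda_n^2+\frac12\le-1$. Also $[z_n,w]\to0$ for every $w$. Thus $\conv\{z_n\}$ is an obstruction.
\end{proof}

The second construction uses triangular systems of the kind found in the reflexivity criteria of Pt\'ak \cite{Ptak} and James \cite{James}.

\begin{lemma}\label{tri}
Suppose that a sequence $(u_m)$ in $Z$ and a convex set $D\subset Z$ satisfy the following conditions:

$(a)$ $[u_m,w]\to0$ for every $w\in Z$, and $\sup_m|q(u_m)|<\infty$;

$(b)$ $\gamma:=\sup_{e,e'\in D}|[e,e']|<\infty$, and $\sup_{e\in D}|[e,w]|<\infty$ for every $w\in Z$;

$(c)$ $\sup_{e\in D}[e,u]\ge2$ for every $u\in\conv\{u_m\}$.

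\noindent Then $q$ has an obstruction.
\end{lemma}

\begin{proof}
Put $s_n:=(\gamma+5)\,n\,2^n$. We choose inductively $v_k\in\conv\{u_m\mid m\ge k\}$ and $e_k\in D$ so that
\begin{equation}\label{gram}
|[v_j,v_k]|\le s_k^{-2}\ \ (j\le k),\qquad|[e_j,v_k]|\le s_k^{-2}\ \ (j<k),\qquad[e_k,v_j]\ge1\ \ (j\le k).
\end{equation}
Suppose that $v_j$ and $e_j$ are chosen for $j<k$. By $(a)$ there is $m_0\ge k$ such that every $u_m$ with $m\ge m_0$ has products of modulus at most $s_k^{-2}$ with all these vectors. Again by $(a)$, for any $N$ we can select $N$ such terms whose pairwise products have modulus at most $1/N$. Their mean $v_k$ satisfies
$$|[v_k,v_k]|\le\big(2\sup_m|q(u_m)|+1\big)/N.$$
For large $N$ the first two requirements of \eqref{gram} hold.

If no $e_k\in D$ met the third requirement, the convex set $\{([e,v_j])_{j\le k}\mid e\in D\}$ would be disjoint from $[1,\infty)^k$. Separation in $\R^k$ would then give $u\in\conv\{v_1,\dots,v_k\}$ with $\sup_{e\in D}[e,u]\le1$, contrary to $(c)$. This completes the induction.

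Let $K$ be the convex hull of the vectors
$$z_{n,k}:=\frac1n\,e_k-s_nv_k,\qquad1\le n\le k.$$
For $w\in Z$ we have $[v_k,w]\to0$. Hence $\sup_K[\cdot,w]\ge-\frac1n\sup_{e\in D}|[e,w]|$ for each $n$, and so $\sup_K[\cdot,w]\ge0$.

It remains to estimate $q$ at a convex combination $z=\sum\lambda_{n,k}z_{n,k}$. Write $z=e-v$, where $e:=\sum\lambda_{n,k}e_k/n$ and $v:=\sum\lambda_{n,k}s_nv_k$. By $(b)$, $q(e)\le\gamma/2$. For $n\le k$ and $m\le j$ we have $s_ns_m|[v_k,v_j]|\le1$, so $q(v)\le\frac12$. Finally,
$$[e,v]=\sum_{n\le k}\ \sum_{m\le j}\lambda_{n,k}\lambda_{m,j}\,\frac{s_m}{n}\,[e_k,v_j].$$
By \eqref{gram}, the terms with $j>k$ add up to at least $-1$, and the terms with $j\le k$ are nonnegative. Among the latter we keep only those with $m=n$. With $\lambda_n:=\sum_k\lambda_{n,k}$, they add up to at least
$$(\gamma+5)\sum_n2^n\sum_{n\le j\le k}\lambda_{n,k}\lambda_{n,j}\ \ge\ \frac{\gamma+5}{2}\sum_n2^n\lambda_n^2\ \ge\ \frac{\gamma+5}{2},$$
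by \eqref{cs}. Therefore
$$q(z)=q(e)+q(v)-[e,v]\le\frac\gamma2+\frac12+1-\frac{\gamma+5}{2}=-1.\qedhere$$
\end{proof}

We say that \emph{the dual ball of $Z$ is weak$^*$ angelic} if every point in the weak$^*$ closure of a bounded set $S\subset Z^*$ is the weak$^*$ limit of a sequence from $S$. Every weakly compactly generated space has this property, because its dual ball is an Eberlein compact \cite{AL}. This includes all separable and all reflexive spaces.

To apply Lemma~\ref{tri} we replace the norm of $Z$ by a seminorm adapted to the form. It is akin to the self-polar norms in the theory of indefinite inner products \cite{Bognar}.

\begin{proposition}\label{noW}
Suppose that the dual ball of $Z$ is weak$^*$ angelic, \eqref{L} holds, and $A$ is not weakly compact. Then $q$ has an obstruction.
\end{proposition}

\begin{proof}
\emph{The adapted seminorm.} Put $\nu(z):=(q(z)+c\|Az\|^2)^{1/2}$. By \eqref{L}, $\nu$ is well defined and $|q|\le\nu^2$. Also $\nu\le C_1\|\cdot\|$ for some $C_1$. Applying \eqref{L} to $y\pm z$, we get $|[y,z]|\le\nu(y)^2+\nu(z)^2$. By homogeneity,
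\begin{equation}\label{CS}
|[y,z]|\le2\nu(y)\nu(z).
\end{equation}
Define
$$D:=\conv\{y\in Z\mid\nu(y)\le1\},\qquad\rho(z):=\sup_{e\in D}[e,z].$$
By \eqref{CS}, $D$ satisfies condition $(b)$ of Lemma~\ref{tri}, and $\rho$ is a seminorm with $\rho\le2\nu$. Moreover $|[y,z]|\le\nu(y)\rho(z)$ for all $y,z$. This gives $\|Az\|\le C_1\rho(z)$ and
$$\nu(z)^2\le\tfrac12\nu(z)\rho(z)+cC_1^2\rho(z)^2.$$
Hence $\nu\le C_2\rho$ for some $C_2$. We conclude that
\begin{equation}\label{self}
|[y,z]|\le C_2\rho(y)\rho(z),\qquad\rho(z)\le\sup\{[y,z]\mid\rho(y)\le2\}.
\end{equation}

\emph{A functional that the form does not represent.} Let $E$ be the completion of $(Z/\ker\rho,\rho)$, and let $J:Z\to E$ be the natural bounded map. By \eqref{self}, the bilinear form extends to $E$, and its operator $A_E:E\to E^*$ is an isomorphic embedding. Since $A=J^*A_EJ$ is not weakly compact, $E$ is not reflexive.

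It follows that $A_E$ is not onto. Otherwise $A_E^*:E^{**}\to E^*$ would be injective, while its restriction to $E$, which is $A_E$ by symmetry, would be onto. This would force $E^{**}=E$. So there is $\xi\in E^*$ with $\|\xi\|=1$ and $d:=\dist(\xi,A_EE)>0$. We regard $\xi$ as a functional on $Z$, with $|\xi|\le\rho$.

\emph{The sequence.} Put
$$U:=\{u\in Z\mid\xi(u)=2,\ \rho(u)\le3/d\}.$$
Let $w_1,\dots,w_n\in Z$, and let $N$ be the common kernel of the functionals $[\cdot,w_i]$. A Hahn--Banach extension of $\xi|_N$ differs from $\xi$ by a linear combination of these functionals. Hence the norm of $\xi|_N$ with respect to $\rho$ is at least $d$, and $N\cap U\ne\varnothing$.

Thus $0$ lies in the weak$^*$ closure of the bounded set $A(U)\subset Z^*$. By the assumption on $Z$ there are $u_m\in U$ with $Au_m\to0$ in the weak$^*$ topology. Since $|q(u_m)|\le(3C_2/d)^2$, condition $(a)$ of Lemma~\ref{tri} holds. Condition $(c)$ holds because $\rho\ge\xi=2$ on the convex set $U$.
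\end{proof}

Together these results give the main theorem.

\begin{theorem}\label{main}
Let $q(z)=\frac12\langle Az,z\rangle$ be a continuous quadratic form on a real Banach space $Z$ whose dual ball is weak$^*$ angelic, for instance a separable or reflexive space. The following statements are equivalent.

$(i)$ The operator $A$ is weakly compact, and \eqref{L} holds for some $c>0$.

$(ii)$ The form $q$ has the Fitzpatrick property.

$(iii)$ Every minimal convex majorant of $q$ has a contact point.

$(iv)$ The form $q$ has no obstruction.

In an arbitrary real Banach space, $(i)\Rightarrow(ii)\Rightarrow(iii)\Rightarrow(iv)$, and $(iv)$ implies \eqref{L} for some $c>0$.
\end{theorem}

\begin{proof}
Theorem~\ref{suff} gives $(i)\Rightarrow(ii)$. Maximal monotone sets are nonempty, so Lemma~\ref{basic}$(i)$ gives $(ii)\Rightarrow(iii)$. Lemma~\ref{obs} gives $(iii)\Rightarrow(iv)$, and $(iv)$ implies \eqref{L} by Proposition~\ref{noL}. Under the assumption on the dual ball, Proposition~\ref{noW} then shows that $(iv)$ implies weak compactness.
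\end{proof}

\begin{corollary}
Let $A$ be a bounded self-adjoint operator on a real Hilbert space. Its quadratic form has the Fitzpatrick property if and only if the spectrum of $A$ misses $(-\varepsilon,0)$ for some $\varepsilon>0$.
\end{corollary}

\begin{proof}
Weak compactness is automatic. Inequality \eqref{L} reads $A+cA^2\ge0$, which means that the spectrum misses $(-1/c,0)$.
\end{proof}

The criterion is not symmetric under a change of sign. When majorants and minorants are considered together, only the nondegenerate forms on reflexive spaces remain, up to a kernel.

\begin{corollary}
Let the dual ball of $Z$ be weak$^*$ angelic. All minimal convex majorants and all maximal concave minorants of $q$ touch $q$ if and only if $A$ has closed range and $Z/\ker A$ is reflexive.
\end{corollary}

\begin{proof}
By Theorem~\ref{main} for $q$ and $-q$, the first property means that $A$ is weakly compact and $|q|\le\frac c2\|A\cdot\|^2$ for some $c$. In that case, polarization and homogeneity give $|[y,z]|\le2c\|Ay\|\|Az\|$. The norm closure $S$ of $A(B_Z)$ is convex and weakly compact, so by separation $Az\in2c\|Az\|S$ for all $z$. Thus $S$ contains a ball of $\overline{AZ}$ centred at $0$. As in the proof of the open mapping theorem, this implies $AZ=\overline{AZ}$. This space has a weakly compact ball and is isomorphic to $Z/\ker A$.

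Conversely, if the range is closed, then $\dist(z,\ker A)\le C\|Az\|$ for some $C$, whence $|q(z)|\le\frac12\|A\|C^2\|Az\|^2$. If $Z/\ker A$ is reflexive, then $A$ is weakly compact.
\end{proof}

\section{Minimal convex majorants of the duality product}\label{s5}

Let $X$ be a real Banach space, and give $Z=X\times X^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$. The duality product $\pi$ is the quadratic form of
$$[(x,x^*),(y,y^*)]=\langle y^*,x\rangle+\langle x^*,y\rangle.$$
Its operator $A$ is an isometric embedding, and \eqref{L} holds with $c=1$. The function $\Phi_M$ is the Fitzpatrick function of the operator with graph $M$. The dual ball of $Z$ need not be weak$^*$ angelic, but the product structure permits a reduction to separable subspaces of $X$.

\begin{theorem}\label{refl}
For a real Banach space $X$ the following statements are equivalent.

$(i)$ The space $X$ is reflexive.

$(ii)$ Every minimal convex majorant of $\pi$ on $X\times X^*$ is the Fitzpatrick function of a maximal monotone operator.

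$(iii)$ Every minimal convex majorant of $\pi$ equals $\pi$ at some point.
\end{theorem}

\begin{proof}
The implication $(i)\Rightarrow(ii)$ is the theorem of \cite{MLS}, and is also a case of Theorem~\ref{suff}. Clearly $(ii)\Rightarrow(iii)$. By Lemma~\ref{obs}, it remains to find an obstruction when $X$ is not reflexive.

By the Eberlein--\v Smulian theorem, $X$ has a closed separable nonreflexive subspace $Y$. Take $\xi\in Y^{**}$ with $\|\xi\|=1$ and $d:=\dist(\xi,Y)>0$, and let $(y_n)$ be dense in $Y$. The restriction of $\xi$ to the annihilator of $\{y_1,\dots,y_m\}$ in $Y^*$ has norm at least $d$. So this annihilator contains $y_m^*$ with $\xi(y_m^*)=2$ and $\|y_m^*\|\le3/d$. The sequence $(y_m^*)$ is weak$^*$ null, and all its convex combinations have norm at least $2$.

Lemma~\ref{tri} therefore applies to the duality product on $Y\times Y^*$, with $u_m=(0,y_m^*)$ and $D=B_Y\times\{0\}$. Let $K\subset Y\times Y^*$ be the resulting obstruction, and put
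$$\tilde K:=\{(y,x^*)\in Y\times X^*\mid(y,x^*|_Y)\in K\}.$$
This set is convex, it projects onto $K$ by the Hahn--Banach theorem, and $\pi\le-1$ on it.

Let $w=(x,v^*)\in X\times X^*$. If $x\in Y$, then
$$\sup_{\tilde K}[\cdot,w]=\sup_K\,[\cdot,(x,v^*|_Y)]\ge0.$$
If $x\notin Y$, then $\sup_{\tilde K}[\cdot,w]=+\infty$, because $\tilde K$ is invariant under translations by $\{0\}\times Y^\perp$. Thus $\tilde K$ is an obstruction for $\pi$.
\end{proof}

\begin{remark}
The majorant obtained here is norm lower semicontinuous, as is every minimal convex majorant of a continuous function. It necessarily takes the value $+\infty$; compare \cite{MAS2}. Indeed, let $g\in\Sigma^+(\pi)$ be real-valued, hence continuous, and let $x\in X$. The function
$$m(y):=\inf_{y^*\in X^*}\big(g(y,y^*)-\langle y^*,x\rangle\big)$$
has a convex epigraph and satisfies $m\le g(\cdot,0)$ and $m(x)\ge0$. So it is finite, convex and continuous. For $x^*\in\partial m(x)$ we get $\ell_{(x,x^*)}\le g$. Thus $M(g)$ has a point over every $x\in X$, and $g$ is a Fitzpatrick function by Lemma~\ref{basic}$(iii)$.
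\end{remark}

\section{Homogeneous functions with the Fitzpatrick property}\label{s6}

Every G\^ateaux differentiable convex function $f:Z\to\R$ has the Fitzpatrick property: the only maximal monotone set is $Z$, and $\Sigma^+(f)=\{f\}=\{\Phi_Z\}$. In the class considered next, all other examples are quadratic.

\begin{theorem}\label{rigid}
Let $Z$ be a real Banach space, and let $f:Z\to\R$ be continuous and G\^ateaux differentiable. Suppose that $f$ takes a positive value and that, for some $p>1$,
$$f(tz)=|t|^pf(z)\quad\text{for all }z\in Z\text{ and }t\in\R.$$
If $f$ has the Fitzpatrick property, then $f$ is convex or is a continuous quadratic form.

Consequently, if the dual ball of $Z$ is weak$^*$ angelic, such a function has the Fitzpatrick property if and only if it is convex or is a quadratic form satisfying condition $(i)$ of Theorem~\ref{main}.
\end{theorem}

\begin{proof}
Any monotone pair $\{a,b\}$ lies in a maximal monotone set $M$. By \eqref{FP}, $\Phi_M$ is a convex majorant of $f$, and it equals $f$ on $M$. Hence
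\begin{equation}\label{chord}
f(\lambda a+(1-\lambda)b)\le\lambda f(a)+(1-\lambda)f(b)\quad\text{if $\{a,b\}$ is monotone and }0\le\lambda\le1.
\end{equation}

Let $P$ be the closure of $\{f>0\}$. We claim that $f$ is convex on every line with direction $v\in P$. By continuity we may assume $f(v)>0$. The differentiable function $k(t):=f(z+tv)$ satisfies $k(t)/|t|^p\to f(v)$ as $|t|\to\infty$. If $k$ is not convex, this superlinear growth implies that its convex envelope is affine on a bounded interval $[t_1,t_2]$, equals $k$ at the endpoints and is strictly smaller between them. The line through this affine piece is tangent to $k$ at both endpoints. So $\{z+t_1v,z+t_2v\}$ is a monotone pair violating \eqref{chord}. The claim is proved.

Suppose first that $f\ge0$. The zeros of $f$ are minimizers, so their tangent planes vanish and they form a monotone set. By \eqref{chord} and homogeneity, this set is a linear subspace. It is proper, so $P=Z$, and $f$ is convex.

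Suppose now that $f$ takes a negative value. Fix $u$ with $f(u)>0$, and let $x$ be any point with $f(x)<0$. The convex function $t\mapsto f(x+tu)$ has two zeros $t_-<0<t_+$, and its derivative is nonzero at both. Let $v$ be either of the vectors $x+t_\pm u$. Then $v\in P$, $f(v)=0$ and $\langle f'(v),u\rangle\ne0$. For every $z\in Z$, the function $h_z(t):=f(z+tv)$ is convex, and
$$h_z(t)=|t|^pf(v+z/t)=\sgn(t)\,|t|^{p-1}\big(\langle f'(v),z\rangle+o(1)\big)\quad\text{as }|t|\to\infty.$$
Take $z=u$. At one end of the line $h_u$ tends to $+\infty$, so it grows at least linearly there, and $p\ge2$. At the other end it tends to $-\infty$ while having an affine minorant, so $p\le2$. Thus $p=2$. For any $z$, the convex function $h_z$ now has the same asymptotic slope at $+\infty$ and at $-\infty$. Hence it is affine.

Let $V$ be the set of all $v$ such that $t\mapsto f(z+tv)$ is affine for every $z$. We have shown that each point of the nonempty open set $\{f<0\}$ is a convex combination of two elements of $V$. So $V$ spans $Z$ algebraically. Any finitely many vectors therefore lie in a subspace with a finite basis taken from $V$. On this subspace $f$ is affine in each coordinate, hence a polynomial. Being homogeneous of degree two, it is a quadratic form there. Consequently $f(y+z)-f(y)-f(z)$ is a continuous symmetric bilinear form on $Z$, and $f$ is its quadratic form.

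The last assertion follows from Theorem~\ref{main}.
\end{proof}

\begin{example}
Let $X$ and $Y$ be nonzero Banach spaces with G\^ateaux smooth norms, and let $p>1$. By Theorems~\ref{rigid} and~\ref{suff}, the function $\|x\|^p-\|y\|^p$ on $X\times Y$ has the Fitzpatrick property if and only if $p=2$ and both spaces are Hilbert spaces.
\end{example}

\section{Conclusion}

For a quadratic form with a weakly compact operator satisfying \eqref{L}, the family $\Sigma^+(q)$ is in one-to-one correspondence with the maximal monotone sets, and each member is given by an explicit formula. On spaces with a weak$^*$ angelic dual ball this is the exact range of the correspondence among quadratic forms. Outside it, some minimal convex majorant does not touch the form at all. For the duality product, the dividing line is reflexivity, as in James's theorem.

Two questions remain open. We do not know whether the Fitzpatrick property of a general quadratic form implies weak compactness of $A$ without the assumption on the dual ball. That assumption is used only to extract a sequence in Proposition~\ref{noW}. We also have no description of the differentiable functions with the Fitzpatrick property outside the homogeneous class of Theorem~\ref{rigid}.

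\end{document}
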